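# Second-Order Wiretap Secret Key Bounds for Noiseless PIN with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement among $m$ terminals in the wiretapped pairwise independent network (PIN) model, when the two ends of each link observe the same variable and the links leak independently to Eve. On trees, the finite-length bounds of Poostindouz and Safavi-Naini show that two methods give the correct dispersion: the hypothesis testing converse, and the protocol that first extracts pairwise keys. We show that on graphs with cycles both can miss the dispersion by an unbounded factor. The main tool is a converse for arbitrary interactive protocols, which exploits the fact that the terminals do not know how much each link has leaked.

We obtain three results for balanced PINs, in which the partition into singletons is the unique bottleneck. We find the exact $\sqrt n$ term of the key length on cycles, the exact dispersion on cycles and chordal graphs with identical links, and the dispersion within a factor of four on every graph. Thus wiretap keys can be shorter than private keys at second order, although the two capacities are equal.

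## I. Introduction

In source model secret key agreement (SKA), $m$ terminals observe $n$ samples of correlated variables and talk over a public channel. Their goal is a common key hidden from Eve, who hears the discussion and holds side information $Z$. The best key rate is the *wiretap secret key* (WSK) capacity. If $Z$ is also given to the terminals, it is the *private key* (PK) capacity. In a PIN, the correlated variables sit on the edges of a graph and are independent from edge to edge.

Poostindouz and Safavi-Naini [1] proved that the two capacities coincide for a PIN with independent degraded leakage when all terminals need the key. For trees they also bounded the key length at finite $n$. Their upper bound comes from hypothesis testing, and their lower bounds come from a protocol that first turns each link into a secret key.

At small total error $\delta$, both bounds fall short of $n$ times the capacity by about $\sqrt{2nD\ln(1/\delta)}$, with the same constant $D$, called the *dispersion*. The capacity theorem of [1] extends from trees to all graphs. We show that this agreement does not, and we find what replaces it. Table I gives the simplest cases.

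**Table I.** The value of $\sqrt D/\beta$ when each link is a uniform bit that Eve sees through the same binary erasure or binary symmetric channel. Here $\beta^2=\mathrm{Var}\{\log P(V_e|Z_e)\}>0$.

| Graph | Hypothesis testing bound (attained by PK) | Optimal WSK | Pairwise keys and tree packing |
|---|---|---|---|
| Tree [1] | $1$ | $1$ | $1$ |
| Cycle | $\dfrac{\sqrt m}{m-1}$ | $\dfrac{m-2+\sqrt2}{m-1}$ | $\dfrac m{m-1}$ |
| Complete | $\sqrt{\dfrac m{2(m-1)}}$ | $\dfrac1{m-1}\sum_{j=1}^{m-1}\sqrt j\sim\dfrac23\sqrt m$ | $\dfrac m2$ |

### A. Related Works

**Capacity results.** Two-party SKA originates in [2], [3]. The multiterminal PK capacity was found in [4], and its partition formula, for the case where all terminals need the key, in [5]. Tree packing for PIN was analysed in [6]. Wiretapped Tree-PIN was solved for independent leakage in [1] and for linear leakage in [7].

**Finite-length performance.** Tyagi and Watanabe [8] proved the multiterminal hypothesis testing converse. Hayashi, Tyagi and Watanabe [9] showed that it gives the exact $\sqrt n$ term for two terminals and a degraded Eve. That converse remains valid when the terminals know $Z$, so it cannot separate WSK from PK. We know of no earlier converse that separates them at second order for a wiretapped PIN.

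**Unknown wiretap locations.** Cui, Ho and Kliewer [10] showed that not knowing which links are tapped can reduce the secrecy capacity of a directed network. Key agreement with an unknown set of exposed link keys is studied in [11]. Our result is a second-order relative of this effect. Here the source distribution is completely known, and the uncertainty comes only from sampling fluctuations.

### B. Our Contributions

All our results concern *noiseless links*, meaning $V_{ij}=V_{ji}$ as in [1, Section IV-C]. The leakage channels are arbitrary finite channels.

**Main results.** We prove a converse for every graph, with no limit on the number of rounds (Lemma 2). We give a protocol that meets it on balanced cycles, which determines the $\sqrt n$ term at every error level (Theorem 1).

**General graphs.** We derive an explicit upper bound for every graph and every set of key terminals (Theorem 4). In it, the fluctuations that the terminals cannot observe add up over terminals as *standard deviations*, whereas in the hypothesis testing bound they add as variances. For balanced PINs in which all terminals need the key, this bound gives the dispersion within a factor of four. It gives the exact dispersion on cycles and chordal graphs whose links have equal unobserved variance (Corollary 6).

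### C. Organization

Section II defines the model. Section III states the general converse and protocol, and solves cycles. Section IV treats general graphs, and Section V concludes. The two main lemmas are proved in the appendices.

## II. Wiretapped PIN Model for SKA

Let $G=(\mathcal M,\mathcal E)$ be a connected simple graph with $\mathcal M=\{1,\dots,m\}$. Each edge $e$ carries a pair $(V_e,Z_e)$ of finite random variables, and these pairs are independent. Both ends of $e$ observe $n$ IID samples $V_e^n$, and Eve observes $Z^n=(Z_e^n)_{e\in\mathcal E}$. We assume $R_e:=H(V_e|Z_e)>0$. Logarithms are to base 2.

Each terminal also has independent, finite private randomness. The terminals speak in a fixed order and send finitely many finite-valued messages, whose number and size are unrestricted. The transcript is $\mathbf F$. Each terminal $j$ in a set $\mathcal A\subseteq\mathcal M$ then outputs $K_j\in\mathcal K$.

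**Definition 1.** The protocol gives an $(\epsilon,\sigma)$-SK of length $\log|\mathcal K|$ if some random variable $K\in\mathcal K$ satisfies
$$\Pr\{K_j=K\text{ for all }j\in\mathcal A\}\ge1-\epsilon,\qquad \mathbf{SD}\big((K,\mathbf F,Z^n),(U,\mathbf F,Z^n)\big)\le\sigma .$$
Here $\mathbf{SD}$ is statistical distance, and $U$ is uniform and independent of everything else. The largest such length is $S_{\epsilon,\sigma}(n)$. We always assume $\delta:=\epsilon+\sigma\in(0,1)$.

Unless stated otherwise, $\mathcal A=\mathcal M$. For $w\in\mathbb R^{\mathcal E}$ and $J\subseteq\mathcal E$, write $w(J)=\sum_{e\in J}w_e$. By [1, Section V-A], the WSK capacity is
$$C=\min_{\mathcal P}\frac{R(\text{edges crossing }\mathcal P)}{|\mathcal P|-1},\tag{1}$$
where $\mathcal P$ ranges over partitions of $\mathcal M$ with at least two parts.

**Definition 2.** The PIN is *balanced* if the partition into singletons is the only minimizer in (1). In that case $C=R(\mathcal E)/(m-1)$.

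This is the strict Type $\mathcal S$ condition of [12], applied to the weights $R_e$. Cycles and complete graphs with equal, or sufficiently close, rates are balanced. Indeed, a partition with $k$ parts cuts at least $k$ edges of a cycle and at least $(k-1)(2m-k)/2$ edges of a complete graph.

Following [13], we define the dispersion by
$$D=\limsup_{\delta\to0}\ \limsup_{n\to\infty}\frac{\big(nC-S_{\delta/2,\delta/2}(n)\big)^2}{2n\ln(1/\delta)}.$$
Definition 1 uses joint reliability, as in [9]. The per-terminal condition written in [1] changes $\epsilon$ by at most a factor $m$, so it gives the same $D$.

**Visible and hidden fluctuations.** Let $\imath_e=-\log P(V_e|Z_e)$, and split its variance into
$$\alpha_e^2=\mathrm{Var}\{\mathbb E[\imath_e|V_e]\},\qquad \beta_e^2=\mathbb E\,\mathrm{Var}\{\imath_e|V_e\}.$$
Put $\alpha_J=(\sum_{e\in J}\alpha_e^2)^{1/2}$ and $\beta_J=(\sum_{e\in J}\beta_e^2)^{1/2}$. For $n$ samples,
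$$-\log P(V_e^n|Z_e^n)=nR_e+\sqrt n\,\big(\xi_e^{(n)}+\zeta_e^{(n)}\big),\tag{2}$$
where
$$\xi_e^{(n)}=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb E[\imath_{e,t}|V_{e,t}]-R_e\big),\qquad \zeta_e^{(n)}=\frac1{\sqrt n}\sum_{t=1}^n\big(\imath_{e,t}-\mathbb E[\imath_{e,t}|V_{e,t}]\big).$$
The *visible* part $\xi_e^{(n)}$ is a function of the type of $V_e^n$. The *hidden* part $\zeta_e^{(n)}$ depends on Eve's noise.

Let $\xi_e\sim\mathcal N(0,\alpha_e^2)$, $\zeta_e\sim\mathcal N(0,\beta_e^2)$ and $\mathsf N\sim\mathcal N(0,1)$ be independent, and let $Q(t)=\Pr\{\mathsf N>t\}$. In all asymptotic statements in $n$, the source and $\epsilon,\sigma$ are fixed.

## III. Second-Order Key Length of Wiretapped Cycles

**Theorem 1.** *Consider a balanced PIN with noiseless links whose graph is a cycle on $m\ge3$ terminals. Define*
$$\psi(y)=\sup_{u\in\mathbb R^{\mathcal E}}\Pr\Big\{\sum_{e\in\mathcal E}\big[u_e-(m-1)(u_e-\zeta_e)^+\big]\ge y\Big\}$$
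*and $x^*=\sup\{x:\mathbb E\,\psi(x-\xi(\mathcal E))\ge1-\delta\}$. Then $x^*$ is finite, and*
$$S_{\epsilon,\sigma}(n)=nC+\frac{x^*}{m-1}\sqrt n+o(\sqrt n).$$

One can read $u_e$ as a guess for $\zeta_e$. Each bit taken from a link adds $1/(m-1)$ key bits, but each bit taken beyond the link's actual secrecy removes one whole key bit.

The proof uses two lemmas that hold for general graphs. For a set $W$ of terminals, let $\mathcal E_W$ be the set of edges with at least one end in $W$, and write $\mathcal E_j=\mathcal E_{\{j\}}$. For $\mu:2^{\mathcal E}\to\mathbb R$ with $\mu(\emptyset)=0$, define
$$\operatorname{val}(\mu)=\sum_{j=1}^m\mu(\mathcal E_j)-\mu(\mathcal E),\qquad \mathcal U_\mu=\{w\in\mathbb R^{\mathcal E}:w(J)\ge\mu(J)\text{ for all }J\}.$$
The map $\operatorname{val}$ is linear, and it sends the additive function $J\mapsto u(J)$ to $u(\mathcal E)$.

Call $\mu$ *supermodular* if $\mu(I)+\mu(J)\le\mu(I\cup J)+\mu(I\cap J)$ for all $I,J$. For disjoint sets $W,W'$ of terminals, this gives the merging inequality
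$$\mu(\mathcal E_W)+\mu(\mathcal E_{W'})\le\mu(\mathcal E_{W\cup W'})+\mu(\text{edges between }W\text{ and }W').\tag{3}$$

Fix a field $\mathbb F$ of characteristic two with $q\ge m$ elements. The *rank function* of a linear code $\mathcal C\subseteq\mathbb F^{\mathcal E}$ maps $J$ to the dimension of the projection of $\mathcal C$ on $J$. Call $\mu$ *linear* if
$$\mu(J)=u(J)-\sum_lw_l\rho_l(J),\tag{4}$$
where $u\in\mathbb R^{\mathcal E}$, $w_l\ge0$, and the $\rho_l$ are the rank functions of finitely many codes $\mathcal C_l$. Every linear $\mu$ is supermodular. Set
$$\Psi(y)=\sup\big\{\Pr\{\zeta\in\mathcal U_\mu\}:\ \mu\text{ supermodular},\ \operatorname{val}(\mu)\ge y\big\},$$
and define $\Psi_{\rm lin}$ in the same way with linear $\mu$.

**Lemma 2 (The converse).** *Consider any PIN with noiseless links, with parallel edges allowed. If $(m-1)S_{\epsilon,\sigma}(n)\ge nR(\mathcal E)+x\sqrt n$ for infinitely many $n$, then*
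$$\mathbb E\,\Psi(x'-\xi(\mathcal E))\ge1-\delta\qquad\text{for every }x'<x.$$

**Lemma 3 (The achievability).** *Consider a balanced PIN with noiseless links. If $\mathbb E\,\Psi_{\rm lin}(x-\xi(\mathcal E))>1-\delta$, then*
$$(m-1)S_{\epsilon,\sigma}(n)\ge nR(\mathcal E)+x\sqrt n-o(\sqrt n).$$

*Proof of Theorem 1.* We first show that $\Psi=\Psi_{\rm lin}=\psi$. For $c\ge0$, let
$$\mu_{u,c}(J)=u(J)-c\,\mathbf 1\{J\ne\emptyset\}.$$
This function is linear, by the repetition code. Its value is $u(\mathcal E)-(m-1)c$, and $\zeta\in\mathcal U_{\mu_{u,c}}$ exactly when $\sum_e(u_e-\zeta_e)^+\le c$. Optimizing over this family therefore gives $\psi$.

Now let $\mu$ be any supermodular function. Put
$$a_e=\mu(\{e\}),\qquad c=\min_{e\ne f}\big[\mu(\{e,f\})-a_e-a_f\big]\ge0,\qquad u_e=a_e+c.$$
For $e\in J$, supermodularity gives
$$\mu(J)\ge a_e+\sum_{f\in J\setminus\{e\}}\big[\mu(\{e,f\})-a_e\big]\ge a(J)+(|J|-1)c=\mu_{u,c}(J).$$
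Deleting a minimizing pair $e,f$ splits the cycle into two paths. Apply (3) to merge the terminals along each path, and then to merge the two paths. This gives
$$\operatorname{val}(\mu)\le\mu(\{e,f\})+\sum_{g\ne e,f}a_g=a(\mathcal E)+c=\operatorname{val}(\mu_{u,c}).$$
So $\mu_{u,c}$ is at least as good as $\mu$, and the three functions coincide.

Let $\Phi(x)=\mathbb E\,\Psi(x-\xi(\mathcal E))$. Taking $u$ very negative shows that $\Phi(-\infty)=1$. The bound $\psi(y)\le\Pr\{\zeta(\mathcal E)\ge y\}$ shows that $\Phi(+\infty)=0$. Hence $x^*$ is finite, and Lemma 2 gives the upper bound.

For $0\le\lambda\le1$ we have $\lambda\mathcal U_\mu+(1-\lambda)\mathcal U_{\mu'}\subseteq\mathcal U_{\lambda\mu+(1-\lambda)\mu'}$. Gaussian measures are log-concave, and convolution preserves log-concavity [14]. Thus $\Psi$ and $\Phi$ are log-concave. Since $\Phi(-\infty)=1$, it follows that $\Phi(x)>1-\delta$ for every $x<x^*$. Lemma 3 gives the lower bound. ∎

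### A. Proof Sketch of the Converse and Achievability

**The converse.** We define a quantity $\mu(J)$ that measures how much of the links in $J$ is revealed by the key and the transcript together. It is supermodular. Agreement forces $\operatorname{val}(\mu)$ to be large, and secrecy forces $\zeta^{(n)}\in\mathcal U_\mu$.

The difficulty is to make $\mu$ conditionally independent of $\zeta^{(n)}$, given the terminals' data. We condition on all of Eve's samples except a sparse set, chosen to carry the whole hidden fluctuation. We then show that a nearly optimal transcript says almost nothing about that set. Appendix B gives the proof.

**The achievability.** Protocol 1 hashes each link but does not require the hash to be secret. The terminals then use only information that is unchanged when a codeword is added to the hashes. The unused randomness forms a reserve shared by the links, which absorbs excess leakage. Appendix C gives the analysis.

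> **Protocol 1: SKA with a shared reserve**
>
> **Parameters:** $x$, a number $\eta>0$, and linear functions $\mu_i$ with $\operatorname{val}(\mu_i)\ge x-i\eta$, for $i$ in a finite set of integers.
>
> **Key length:** $\ell=\big\lfloor\big(nR(\mathcal E)+(x-(|\mathcal E|+2)\eta)\sqrt n\big)/(m-1)\big\rfloor$.
>
> 1. One end of each link announces the type of $V_e^n$. Let $i=\lceil\xi^{(n)}(\mathcal E)/\eta\rceil$. If $i$ is not listed, or some type is farther than $n^{-1/2}\log n$ from $P_{V_e}$, all terminals abort and output zero. Otherwise write $\mu=\mu_i$ as in (4).
> 2. Using independent, public, uniformly random functions, hash each $V_e^n$ to $\Xi_e\in\mathbb F^{L_e}$, where $L_e=\lfloor(nR_e+\sqrt n(\xi_e^{(n)}+u_e-\eta))/\log q\rfloor$.
> 3. Let $\mathcal C^*\subseteq\prod_e\mathbb F^{L_e}$ be the direct sum, over $l$, of $\lfloor w_l\sqrt n/\log q\rfloor$ copies of $\mathcal C_l$. The copies occupy disjoint symbols, and the code is zero on all other symbols. Terminal $j$ keeps only the coset $Y_j$ of $(\Xi_e)_{e\in\mathcal E_j}$ modulo the projection of $\mathcal C^*$ on $\mathcal E_j$.
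> 4. The terminals exchange linear messages until all of them know $(Y_1,\dots,Y_m)$. They extract $\ell$ bits as in Lemma C.1.

## IV. Finite-Length Bounds for General Graphs

### A. The Upper Bound

**Theorem 4.** *Consider any PIN with noiseless links and any $\mathcal A$. Let $(W_1,\dots,W_k)$, $k\ge2$, be an ordered partition of $\mathcal M$ in which every part meets $\mathcal A$. Let $B_j$ be the set of edges joining $W_j$ to earlier parts, and put $B=\bigcup_jB_j$ and $\Lambda=\sum_j\beta_{B_j}$. Then*
$$(k-1)S_{\epsilon,\sigma}(n)\le nR(B)-\sqrt{n(\alpha_B^2+\Lambda^2)}\;Q^{-1}(\delta)+o(\sqrt n).$$

*Proof.* Merge each part into one terminal. Treat its internal links as private randomness, and withhold their leakage from Eve. Every key remains a key, so Lemma 2 applies to the resulting multigraph.

Let $\mu$ be supermodular with $\operatorname{val}(\mu)\ge y$. Merging the parts in order with (3) gives $\sum_j\mu(B_j)\ge y$. The events $\{\beta_{B_j}\mathsf N\ge\mu(B_j)\}$ are nested, so
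$$\Pr\{\zeta\in\mathcal U_\mu\}\le\min_j\Pr\{\beta_{B_j}\mathsf N\ge\mu(B_j)\}\le\Pr\{\Lambda\mathsf N\ge y\}.$$
The conclusion of Lemma 2 thus implies $\Pr\{\xi(B)+\Lambda\mathsf N\ge x'\}\ge1-\delta$. This means $x'\le-\sqrt{\alpha_B^2+\Lambda^2}\,Q^{-1}(\delta)$. ∎

**Remark 1 (Private keys).** Giving $Z^n$ to the terminals amounts to replacing $V_e$ by $(V_e,Z_e)$, since $Z_e^n$ can then be announced at no cost. All the variance becomes visible. For a balanced PIN, Lemma 3 and Theorem 4 then give the optimal length
$$nC-\frac{\sqrt{n(\alpha_{\mathcal E}^2+\beta_{\mathcal E}^2)}}{m-1}\,Q^{-1}(\delta)+o(\sqrt n).\tag{5}$$
The bound of [8] also gives (5). It cannot give less, because it applies to private keys too. For the singleton partition $\beta_{\mathcal E}^2=\sum_j\beta_{B_j}^2$, so Theorem 4 is strictly stronger whenever $\delta<1/2$ and at least two of the $\beta_{B_j}$ are positive.

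**Example 1.** Take the square of [1, Example 3], with uniform bits that are erased for Eve with probability $1/2$. Then $C=2/3$, $\alpha_e=0$ and $\beta_e=1/2$. The coefficient of $\sqrt n\,Q^{-1}(\delta)$ is $1/3$ in (5), and $(2+\sqrt2)/6\approx0.569$ in Theorem 4.

A loss remains at $\delta=1/2$, where $Q^{-1}(\delta)=0$. The sets $B_2,B_3,B_4$ are disjoint, so
$$\Pr\{\zeta\in\mathcal U_\mu\}\le\prod_{j=2}^4Q\big(\mu(B_j)/\beta_{B_j}\big).$$
If this product is at least $t$, then every factor is at least $t$ and two factors are at least $\sqrt t$. Let $t\uparrow1/2$ and use $\beta_{B_j}\ge1/2$. We find that $\Psi(y)\ge1/2$ forces $y\le Q^{-1}(2^{-1/2})<-0.544$.

Hence $S_{\epsilon,\sigma}(n)\le\frac23n-0.18\sqrt n$ for large $n$. In particular, the second-order term is not a constant multiple of $\sqrt n\,Q^{-1}(\delta)$.

### B. Lower Bounds

A graph is *chordal* if its vertices can be ordered so that the earlier neighbours of each vertex form a clique. For a chordal graph we use such an order, and for a cycle we use the cyclic order. Let $d_j$ be the number of earlier neighbours of $j$.

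**Theorem 5.** *For a balanced PIN with noiseless links,*
$$S_{\epsilon,\sigma}(n)\ge nC-\frac{\sqrt{n(\alpha_{\mathcal E}^2+\Lambda^2)}}{m-1}\,Q^{-1}\big(2^{-|\mathcal E|}\delta\big)-o(\sqrt n)$$
*holds in each of the following cases:*

*(a) $G$ is arbitrary and $\Lambda=\sum_j\beta_{\mathcal E_j}$;*

*(b) $G$ is a cycle or is chordal, all $\beta_e$ equal $\beta$, and $\Lambda=\beta\sum_j\sqrt{d_j}$.*

*Proof.* If $\Lambda=0$, then $\zeta=0$, and the claim follows from Lemma 3 with $\mu=0$. So assume $\Lambda>0$. It suffices to find a nonnegative combination $\rho$ of rank functions such that
$$\rho(J)\ge\beta_J\text{ for all }J,\qquad\operatorname{val}(\rho)\le\Lambda.\tag{6}$$
Indeed, for $y\le0$ the linear function $\mu=(y/\Lambda)\rho$ has value at least $y$. A union bound over $J$ gives
$$1-\Psi_{\rm lin}(y)\le2^{|\mathcal E|}\Pr\{\Lambda\mathsf N<y\}.$$
This inequality is trivial for $y>0$. Now substitute $y=x-\xi(\mathcal E)$, take expectations, and apply Lemma 3.

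*Arbitrary graphs.* Take $\rho(J)=\beta_J$, which clearly satisfies (6). For $s>0$, let $I_s$ contain each edge $e$ independently with probability $1-\exp(-s\beta_e^2)$. Then
$$\beta_J=\frac1{2\sqrt\pi}\int_0^\infty\big(1-\exp(-s\beta_J^2)\big)s^{-3/2}\,ds=\frac1{2\sqrt\pi}\int_0^\infty\Pr\{I_s\cap J\ne\emptyset\}\,s^{-3/2}\,ds.$$
For each nonempty $I$, the function $\mathbf 1\{I\cap J\ne\emptyset\}$ is the rank function of the code spanned by the indicator vector of $I$. So $\rho$ has the required form.

*Cycles.* Take $\rho(J)=\beta\big[(\sqrt2-1)|J|+(2-\sqrt2)\mathbf 1\{J\ne\emptyset\}\big]$. By concavity of the square root, $\rho(J)\ge\beta\sqrt{|J|}$. Its value is $\beta(m-2+\sqrt2)=\Lambda$.

*Chordal graphs.* We use a Tanner code [15] that contains Blom's symmetric polynomial code [16]. The dependencies among its checks are those of Kalai's hyperconnectivity matroid [17].

Choose distinct $a_1,\dots,a_m\in\mathbb F$. For $d\ge1$, let $\mathcal C_d$ consist of the vectors $c\in\mathbb F^{\mathcal E}$ with the following property: for each terminal $i$ there is a polynomial $p_i$ of degree less than $d$ such that $c_{\{i,j\}}=p_i(a_j)$ for all neighbours $j$ of $i$. We claim that its rank function satisfies
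$$\rho_d(J)\ge\min(|J|,d),\qquad\operatorname{val}(\rho_d)\le\sum_j\min(d_j,d).\tag{7}$$

For the first inequality we may assume $|J|\le d$. Fix $e\in J$. From each other edge of $J$ choose an end outside $e$, and let $g$ be the monic polynomial whose roots are the corresponding points. Then $\deg g<d$, so $c_{\{i,j\}}=g(a_i)g(a_j)$ is a codeword. It is nonzero at $e$ and zero on $J\setminus\{e\}$. Hence $\rho_d(J)=|J|$.

For the second inequality, let $\mathcal D_i$ be the space of vectors $(t_{ij})_j$, indexed by the neighbours of $i$, with $\sum_jt_{ij}p(a_j)=0$ whenever $\deg p<d$. Then $\rho_d(\mathcal E_i)+\dim\mathcal D_i\le|\mathcal E_i|$. The map $\bigoplus_i\mathcal D_i\to\mathbb F^{\mathcal E}$ given by $t\mapsto(t_{ij}+t_{ji})$ has image $\mathcal C_d^\perp$. If its kernel has dimension $\kappa$, then
$$\rho_d(\mathcal E)=|\mathcal E|-\sum_i\dim\mathcal D_i+\kappa,\qquad\text{so}\qquad\operatorname{val}(\rho_d)\le|\mathcal E|-\kappa.$$

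For a clique $W$ of size $d+2$, put $b_i=\prod_{l\in W\setminus\{i\}}(a_i-a_l)^{-1}$. Lagrange interpolation gives $\sum_{j\in W}b_jg(a_j)=0$ whenever $\deg g\le d$. Thus $t_{ij}=b_ib_j(a_i-a_j)$, extended by zero outside $W$, lies in the kernel. It is nonzero on every edge of $W$.

For each $j$ with $d_j>d$, fix $d$ earlier neighbours of $j$. Adding $j$ and one further earlier neighbour $l$ gives $d_j-d$ cliques. The edge $\{j,l\}$ lies in no other clique built for $j$ or for an earlier vertex, so all these kernel vectors are independent. Hence $\kappa\ge\sum_j(d_j-d)^+$. Since $|\mathcal E|=\sum_jd_j$, this proves (7).

Finally, by concavity there are weights $w_d\ge0$ with $\sum_{d=1}^{|\mathcal E|}w_d\min(s,d)=\sqrt s$ for $s=0,\dots,|\mathcal E|$. By (7), the function $\rho=\beta\sum_dw_d\rho_d$ satisfies (6). ∎

### C. The Dispersion

**Corollary 6.** *For a balanced PIN with noiseless links, put $\Lambda_*=\sum_j\beta_{\mathcal E_j}$. Then*
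$$\frac{\alpha_{\mathcal E}^2+\Lambda_*^2/4}{(m-1)^2}\le D\le\frac{\alpha_{\mathcal E}^2+\Lambda_*^2}{(m-1)^2}.$$
*If moreover $G$ is a cycle or is chordal, and all $\beta_e$ equal $\beta$, then*
$$D=\frac{\alpha_{\mathcal E}^2+\beta^2\big(\sum_j\sqrt{d_j}\big)^2}{(m-1)^2}.$$

*Proof.* For each fixed $c>0$ we have $Q^{-1}(c\delta)^2\sim2\ln(1/\delta)$ as $\delta\to0$. Theorems 4 and 5 therefore give the exact formula and the general upper bound on $D$.

For the general lower bound, take any order of the terminals and its reverse. Their sets $B_j$ and $B_j'$ at terminal $j$ partition $\mathcal E_j$, so $\beta_{B_j}+\beta_{B_j'}\ge\beta_{\mathcal E_j}$. One of the two orders thus has $\Lambda\ge\Lambda_*/2$ in Theorem 4. ∎

For cycles and complete graphs, (5) and Corollary 6 give the PK and WSK entries of Table I. For the last column, each secret pairwise key loses about $\beta\sqrt{2n\ln(1/\delta)}$ bits, and tree packing multiplies this loss by $|\mathcal E|/(m-1)$.

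## V. Conclusion

On a wiretapped PIN with cycles, not knowing Eve's observations can cost order $\sqrt n$ key bits, although it costs nothing in capacity. For balanced PINs with noiseless links, we determined this cost exactly on cycles. We also found the dispersion on cycles and chordal graphs with equal hidden variances, and within a factor of four in general.

Our converse does not cover noisy links, and our protocol is analysed only for balanced PINs in which all terminals need the key. We do not know whether $\Psi=\Psi_{\rm lin}$ on every graph.

## Appendix A. Probabilistic Tools

**Information densities.** For discrete variables under a measure $P$, define the random variables
$$h(A|B)=-\log P(A|B),\qquad i(A;A'|B)=h(A|B)-h(A|A',B).$$
Chain rules hold exactly, and $h\ge0$.

Put $\gamma=n^{9/20}$. We write *$a\lesssim b$ on an event $\mathcal G$* if
$$P(\mathcal G\cap\{a>b+c\gamma\})\le c\,2^{-\gamma}$$
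for large $n$, where $c$ depends on neither $n$ nor the protocol. A bounded number of such inequalities can be added.

For any conditional distribution $P'$, Markov's inequality gives
$$\log\frac{P(A|B)}{P'(A|B)}\gtrsim0.\tag{8}$$
This has three consequences:

- $i(A;A'|B)\gtrsim0$.
- $h(A|B)$ is $\lesssim$ the logarithm of the number of possible values of $A$ given $B$.
- $h(A|B)\lesssim0$ on any event of the form $\{A=g(B)\}$.

**Normal approximation.** Uniformly over $\mu$, and over sequences $v=(v_e^n)_e$ whose types are within $O(n^{-1/2}\log n)$ of the source marginals,
$$\Pr\{\zeta^{(n)}\in\mathcal U_\mu\mid V^n=v\}=\Pr\{\zeta\in\mathcal U_\mu\}+o(1).\tag{9}$$
To see this, note that the coordinates $\zeta_e^{(n)}$ are independent given $v$. If $\beta_e=0$, the coordinate is zero. Otherwise the Berry–Esseen theorem shows that its distribution function converges uniformly to that of $\zeta_e$. Every one-coordinate section of $\mathcal U_\mu$ is empty or a half-line, so we can replace the coordinates one at a time.

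In the same way, for every monotone $g:\mathbb R\to[0,1]$,
$$\mathbb E\,g(\xi^{(n)}(\mathcal E))\to\mathbb E\,g(\xi(\mathcal E)).\tag{10}$$

**Hypercontractivity.** The *support graph* of a finite pair $(V,Z)$ joins $v$ to $z$ when $P(v,z)>0$. Ahlswede and Gács [18] proved that if this graph is connected, there is $p\in[1,2)$ with $\|\mathbb E[g(Z)|V]\|_2\le\|g(Z)\|_p$ for all $g$. They also proved that this inequality is preserved by independent products. By Cauchy–Schwarz, any product of such pairs drawn from a fixed finite list therefore satisfies
$$P(A\times B)\le P(A)^{1/2}P(B)^{1/p}\tag{11}$$
for a fixed $p<2$. Here $A$ is any set of $V$-sequences and $B$ is any set of $Z$-sequences.

## Appendix B. Proof of the Converse, Lemma 2

Fix a key of length $\ell$ with $(m-1)\ell\ge nR(\mathcal E)+x\sqrt n$. We drop the superscript $n$ from $V_e^n$ and $Z^n$. Let $X_j$ consist of the observations and private randomness of terminal $j$, and let $X=(X_j)_j$. The transcript and the outputs are functions of $X$.

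### Step 1: The success event and the auxiliary observation

Let $n_e(v,z)$ count the occurrences of $(v,z)$ on link $e$, and let $n_e(v)=\sum_zn_e(v,z)$. Let $\mathcal T$ be the event that every $n_e(v,z)$ is within $\sqrt n\log n$ of its mean. Define
$$\mathcal G=\mathcal T\cap\{K_1=\dots=K_m\}\cap\{h(K_1|\mathbf F,Z)\ge\ell-\gamma\}.$$
For each value of $(\mathbf F,Z)$, at most $2^{\ell-\gamma}$ keys violate the last condition. By secrecy, the variable $K$ of Definition 1 is such a key with probability at most $\sigma+2^{-\gamma}$. Together with reliability, this gives
$$P(\mathcal G)\ge1-\delta-o(1).\tag{12}$$
From now on, $K$ denotes $K_1$.

Put $\theta=n^{-2/5}$. Under $P$, let each set $T_e\subseteq\{1,\dots,n\}$ contain each index with probability $\theta$, independently of everything else. Let $T=(T_e)_e$. Write $V_e^\circ$ and $Z_e^\circ$ for the samples of link $e$ with indices in $T_e$.

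Let $\Gamma_{e,t}$ be the component of the support graph that contains $(V_{e,t},Z_{e,t})$. It is a function of either variable alone. Define
$$Z'=\big(T,\ (\Gamma_{e,t})_{e,t},\ (Z_{e,t})_{e,\,t\notin T_e}\big).$$
The pairs $(Z',Z^\circ)$ and $(Z,T)$ determine each other. Given $Z'$, the links remain independent.

### Step 2: What agreement requires

We use a pointwise form of the interactive communication inequality of [19], keeping a remainder term. For any variable $Y$, put
$$\tau(Y)=\sum_jh(X_j|Y)-h(X|Y).$$
By (8), $\tau(Y)\gtrsim0$.

Let $F_r$ be the $r$th message and $s(r)$ its sender. Since $F_r$ is a function of $(X_{s(r)},F^{r-1})$, the chain rule gives
$$\tau(Y)-\tau(\mathbf F,Y)=\sum_j\ \sum_{r:\,s(r)\ne j}i(F_r;X_j|F^{r-1},Y).$$
Fix an edge $e$, and for each $r$ choose an end of $e$ other than $s(r)$. Let $W_{j,r}$ be $X_j$ if $j=s(r)$, be $V_e$ if $j$ is the chosen end, and be constant otherwise. Then
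$$\tau(Y)-\tau(\mathbf F,Y)-i(\mathbf F;V_e|Y)=\sum_j\log\frac{P(\mathbf F|X_j,Y)}{\prod_rP(F_r|F^{r-1},W_{j,r},Y)}.$$
Each $W_{j,r}$ is a function of $X_j$. Hence each denominator is a conditional distribution of $\mathbf F$ given $(X_j,Y)$. By $m$ applications of (8), the sum is $\gtrsim0$, whatever the number of messages.

The chain rule also gives
$$\tau(\mathbf F,Y)=(m-1)h(K|\mathbf F,Y)+\tau(K,\mathbf F,Y)-\sum_jh(K|X_j,\mathbf F,Y).$$
Now let $Y$ be $Z$ or $Z'$. Each link is observed by two terminals, so $\tau(Y)=\sum_fh(V_f|Y)$. On $\mathcal G$ we have $h(K|X_j,\mathbf F,Y)\lesssim0$ and
$$h(K|\mathbf F,Y)\gtrsim h(K|\mathbf F,Z,T)=h(K|\mathbf F,Z)\ge\ell-\gamma.$$
Therefore, for every edge $e$,
$$\sum_fh(V_f|Y)\gtrsim(m-1)\ell+\tau(K,\mathbf F,Y)+i(\mathbf F;V_e|Y)\quad\text{on }\mathcal G.\tag{13}$$
For $Y=Z$, the left side is $nR(\mathcal E)+O(\sqrt n\log n)$ on $\mathcal T$. Thus
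$$i(\mathbf F;V_e|Z)\lesssim O(\sqrt n\log n)\quad\text{on }\mathcal G.\tag{14}$$

### Step 3: The transcript reveals little about the sparse samples

The following is a sampling estimate in the spirit of [20].

**Lemma B.1.** *Let $T_e$ be independent of $(U,V_e,Z)$, and let $L=O(n^{3/5})$. Then $i(U;V_e^\circ|Z,T_e)\lesssim0$ on the event $\{i(U;V_e|Z)\le L\}$.*

*Proof.* Fix $(u,z)$. Let $\pi=\prod_t\pi_t$ be the law of $V_e$ given $z$. The nonzero values of the $\pi_t$ are at least a constant $p_0>0$. Put
$$f(v)=P(v|u,z)/\pi(v),\qquad g=f\,\mathbf 1\{f\le2^L\}.$$
Let $f^\circ$ and $g^\circ$ be their conditional expectations under $\pi$, given the coordinates in $T_e$. Then $i(U;V_e^\circ|Z,T_e)=\log f^\circ$.

In this proof, $\mathbb E$ averages over $T_e$ and $\pi$. Given $(u,z)$, the probability that $f\le2^L$ and $f^\circ>2^{3\gamma}$ equals
$$\mathbb E\big[g^\circ\mathbf 1\{f^\circ>2^{3\gamma}\}\big]\le\big(\mathbb E(g^\circ)^2\big)^{1/2}\,2^{-3\gamma/2},$$
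by the Cauchy–Schwarz and Markov inequalities. Expanding the square and averaging over $T_e$ gives
$$\mathbb E(g^\circ)^2=\sum_{v,v'}\pi(v)g(v)\,\pi(v')g(v')\prod_t(1+\theta b_t),\qquad b_t=\frac{\mathbf 1\{v_t'=v_t\}}{\pi_t(v_t)}-1.$$

Fix $v$. For $v'\sim\pi$, the $b_t$ are independent, have mean zero, and have range at most $1/p_0$. The measure $\pi g$ has mass at most one and is at most $2^L\pi$. For $s=n^{1/5}$, Hölder's inequality and Hoeffding's lemma bound the sum over $v'$ by
$$\Big(2^L\sum_{v'}\pi(v')\exp\Big(s\theta\sum_tb_t\Big)\Big)^{1/s}\le2^{L/s}\exp\Big(\frac{ns\theta^2}{8p_0^2}\Big)=2^{O(n^{2/5})}.$$
Hence $\mathbb E(g^\circ)^2\le2^\gamma$ for large $n$, and the probability in question is at most $2^{-\gamma}$. ∎

Order the edges, and let $U_e=(\mathbf F,(T_f,V_f^\circ)_{f<e})$. Each $|T_f|$ is at most $2\theta n$, except with probability $\exp(-\theta n/3)\le2^{-\gamma}$. By (14),
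$$i(U_e;V_e|Z)\le i(\mathbf F;V_e|Z)+h(V^\circ_{<e}|\mathbf F,Z,T_{<e})\lesssim O(n^{3/5})\quad\text{on }\mathcal G.$$
The chain rule, independence of the links, and Lemma B.1 now give
$$i(\mathbf F;V^\circ|Z,T)=\sum_ei(U_e;V_e^\circ|Z,T_e)\lesssim0\quad\text{on }\mathcal G.\tag{15}$$

We next remove $Z^\circ$ from the conditioning. Put $a=i(\mathbf F;V^\circ|Z')$ and $b=i(\mathbf F;Z^\circ|Z')$. Given $(V^\circ,Z')$, the transcript is independent of $Z^\circ$. Hence $a=i(\mathbf F;V^\circ,Z^\circ|Z')$, and (15) says that $a-b\lesssim0$ on $\mathcal G$. Let $c$ be the constant in this inequality.

Given $Z'$, the pair $(V^\circ,Z^\circ)$ is a product of pairs with connected support graphs, so (11) applies. Fix a value of $(\mathbf F,Z')$. Then $a$ is a function of $V^\circ$, and $b$ is a function of $Z^\circ$. For each integer $j$, let
$$A_j=\{j\le a<j+1\},\qquad A_j'=\{b\ge j-c\gamma\}.$$
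Conditioned on $Z'$ alone, these sets have probabilities at most $2^{-j}$ and $2^{c\gamma-j}$, by Markov's inequality. Conditioning also on $\mathbf F$ multiplies the joint law by $2^a$. Hence
$$P(A_j\times A_j'|\mathbf F,Z')\le2^{j+1}\,2^{-j/2}\,2^{(c\gamma-j)/p}=2^{1+c\gamma/p-(1/p-1/2)j}.$$
Since $p<2$, the sum over $j\ge c'\gamma$ is at most $2^{-\gamma}$ for a large constant $c'$. Thus $a\lesssim0$ on $\mathcal G$. In particular, for every $J\subseteq\mathcal E$,
$$i(\mathbf F;Z_J^\circ|Z')\lesssim0\quad\text{on }\mathcal G.\tag{16}$$

### Step 4: The supermodular function

Define
$$\hat\mu(J)=i(V_J;K,\mathbf F|Z')=\sum_{e\in J}h(V_e|Z')-h(V_J|K,\mathbf F,Z').$$
This is a function of $(X,Z')$ alone. It has three properties.

First,
$$\hat\mu(I\cup J)+\hat\mu(I\cap J)-\hat\mu(I)-\hat\mu(J)=i(V_I;V_J|V_{I\cap J},K,\mathbf F,Z')\gtrsim0.\tag{17}$$

Second, put $Y=(K,\mathbf F,Z')$. By (8), $h(X|V_{\mathcal E},Y)\lesssim\sum_jh(X_j|V_{\mathcal E_j},Y)$. Equivalently, $\sum_jh(V_{\mathcal E_j}|Y)-h(V_{\mathcal E}|Y)\lesssim\tau(Y)$. Using (13) for $Z'$, we get
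$$\operatorname{val}(\hat\mu)\gtrsim\sum_eh(V_e|Z')-\tau(K,\mathbf F,Z')\gtrsim(m-1)\ell\quad\text{on }\mathcal G.\tag{18}$$

Third,
$$\hat\mu(J)\lesssim i(V_J,Z_J^\circ;K,\mathbf F|Z')=i(Z_J^\circ;\mathbf F|Z')+i(Z_J^\circ;K|\mathbf F,Z')+i(V_J;K,\mathbf F|Z_J^\circ,Z').$$
On $\mathcal G$, the first term is $\lesssim0$ by (16). The second is $\lesssim\ell-h(K|\mathbf F,Z,T)\le\gamma$. The third is at most $h(V_J|Z_J^\circ,Z')=\sum_{e\in J}h(V_e|Z_e)$. By (2),
$$\hat\mu(J)\lesssim nR(J)+\sqrt n\big(\xi^{(n)}(J)+\zeta^{(n)}(J)\big)\quad\text{on }\mathcal G.\tag{19}$$

Let $c$ be a constant that works in (17)–(19), and let $\eta=c\gamma/\sqrt n\to0$. Define another function of $(X,Z')$:
$$\mu(J)=\frac{\hat\mu(J)-nR(J)}{\sqrt n}-\xi^{(n)}(J)-\eta\,|J|\big(|\mathcal E|+1-|J|\big).$$
The last term lowers the value at each nonempty set by at least $\eta$. It also adds at least $2\eta$ to the supermodular difference of any two incomparable sets. Fix $x'<x$. For large $n$, outside a set of $P$-measure $O(2^{-\gamma})$, the event $\mathcal G$ therefore implies
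$$\mu\text{ is supermodular},\qquad\operatorname{val}(\mu)\ge x'-\xi^{(n)}(\mathcal E),\qquad\zeta^{(n)}\in\mathcal U_\mu.\tag{20}$$

### Step 5: Moving the hidden fluctuation into the sparse samples

Define a measure $\tilde P$ on $\mathcal T$ as follows. Keep the law of $(X,Z)$. Given $(X,Z)$, condition $T$ on the following event: for all $e,v,z$, the pair $(v,z)$ occurs exactly
$$n_e^0(v,z)=\big\lfloor(1-\theta)\,n_e(v)\,P_{Z_e|V_e}(z|v)\big\rfloor$$
times outside $T_e$. Since $\mathcal G$ does not involve $T$, we have $\tilde P(\mathcal G)=P(\mathcal G)$.

The conditioning fixes a bounded number of independent binomial counts. On $\mathcal T$, each count has $N=\Theta(n)$ trials and is fixed at $N\theta'$, where $\theta'=\theta+O(n^{-1/2}\log n)\in(0,1)$. The standard type bound shows that this value has probability at least
$$\frac1{N+1}\exp\Big(-\frac{N(\theta'-\theta)^2}{\theta(1-\theta)}\Big)=2^{-O(n^{2/5}\log^2n)}.$$
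Hence $\tilde P\le2^{o(\gamma)}P$, and the exceptional set in Step 4 has $\tilde P$-measure $o(1)$. By (12), the event (20) has $\tilde P$-measure at least $1-\delta-o(1)$.

Under $\tilde P$, condition on $X$ and on all the counts $n_e(v,z)$. For each link, the law of $T_e$ and the samples of $Z_e$ outside $T_e$ is invariant under index permutations that fix $V_e$. It is supported on the single orbit specified by $n_e^0$, so it is uniform on that orbit. Different links are independent.

The numbers $n_e^0$ and the labels $\Gamma_{e,t}$ depend only on $V_e$. Therefore, given $X$, the variable $Z'$ is independent of the counts $n_e(v,z)$. These counts determine $\zeta^{(n)}$. Thus $\mu$ and $\zeta^{(n)}$ are conditionally independent given $X$.

By (9), the $\tilde P$-measure of (20) is now at most $\mathbb E\,\Psi(x'-\xi^{(n)}(\mathcal E))+o(1)$. Since $\Psi$ is monotone, (10) gives $1-\delta\le\mathbb E\,\Psi(x'-\xi(\mathcal E))$. ∎

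## Appendix C. Proof of the Achievability, Lemma 3

We first record a one-shot form of linear omniscience, following [4], [5], [21].

**Lemma C.1.** *Let $Y=(Y_1,\dots,Y_m)$ be uniform on a binary linear space, with block $Y_j$ held by terminal $j$. There is a linear protocol whose outputs agree for every value of $Y$, and whose key is uniform and independent of the transcript. Its length is at least*
$$\min_{\mathcal P}\frac{\sum_{W\in\mathcal P}H(Y_W)-H(Y)}{|\mathcal P|-1}-m(m+1).$$

*Proof.* By [4], [5], the minimum equals $H(Y)-\sum_jr_j$ for some numbers $r_j\ge0$ that satisfy $\sum_{j\in W}r_j\ge H(Y_W|Y_{W^c})$ for all $W\subsetneq\mathcal M$.

Let terminal $j$ announce $\lceil r_j\rceil+m$ random parities of $Y_j$. Fix a nonempty $W\subsetneq\mathcal M$. At most $2^{H(Y_W|Y_{W^c})}$ vectors of the space have $W$ as their set of nonzero blocks. Each of them has all parities zero with probability at most $2^{-m-\sum_{j\in W}r_j}$.

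There are fewer than $2^m$ sets $W$, so for some choice of parities no such vector has all parities zero. With this choice every terminal always recovers $Y$. Complete the span of the announced parities to the full dual space, and use the added basis elements as the key. ∎

**Choice of parameters.** Fix $\eta>0$. For each integer $i$ in a large finite interval, choose a linear $\mu_i$ that nearly attains $\Psi_{\rm lin}(x-i\eta)$. Call an outcome *good* if Protocol 1 does not abort and $\zeta^{(n)}\in\mathcal U_\mu$.

The selected index satisfies $x-i\eta\le x-\xi^{(n)}(\mathcal E)$. By (9), (10) and the hypothesis of the lemma, we can make these choices so that
$$\liminf_{n\to\infty}\Pr\{\text{good}\}>1-\delta.\tag{21}$$

**Proof of key length and reliability.** Fix announced types that do not cause an abort. Let $\rho^*(J)$ be the dimension of the projection of $\mathcal C^*$ on the links in $J$, and put
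$$\bar\mu(J)=\big(L(J)-\rho^*(J)\big)\log q=nR(J)+\sqrt n\big(\xi^{(n)}(J)+\mu(J)-\eta|J|\big)+O(1).$$
The coset $\Omega=\Xi+\mathcal C^*$ takes $2^{\bar\mu(\mathcal E)}$ values, and every $Y_j$ is an $\mathbb F_2$-linear function of it.

Design Step 4 for a uniform $\Omega$. Then $H(Y_j)=\bar\mu(\mathcal E_j)$ and $H(Y)\le\bar\mu(\mathcal E)$. The code occupies only $O(\sqrt n)$ symbols, so $H(Y_W)=nR(\mathcal E_W)+o(n)$ for every $W$. Because the PIN is balanced, the singleton partition attains the minimum in Lemma C.1 for large $n$. Moreover,
$$\sum_jH(Y_j)-H(Y)\ge\operatorname{val}(\bar\mu)\ge nR(\mathcal E)+\big(x-(|\mathcal E|+1)\eta\big)\sqrt n-O(1).$$
Lemma C.1 therefore supplies at least $\ell$ bits. The outputs agree for every value of $\Omega$, and hence under its actual distribution.

**Proof of secrecy.** We use a variant of the distributed leftover hash argument of [22]. Fix $Z^n=z$ and the announced types. Let $P'$ be the restriction of $P(\cdot|z)$ to good sequences $v$ with these types, and let $\lambda\le1$ be its total mass. By (2), for every nonempty $J$ and large $n$,
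$$\max_{v_J}P'(v_J)\le2^{-\bar\mu(J)-\eta\sqrt n/2}.$$

Suppose $v$ and $v'$ agree exactly on the links in $J$. The difference of their hashes is zero on $J$ and uniform on the other links. It lies in $\mathcal C^*$ with probability
$$q^{\rho^*(\mathcal E)-\rho^*(J)-L(\mathcal E\setminus J)}=2^{\bar\mu(J)-\bar\mu(\mathcal E)}.$$
Let $P'_\Omega$ be the image of $P'$ on the cosets. Summing over $J$ and averaging over the hash functions gives
$$2^{\bar\mu(\mathcal E)}\,\mathbb E\sum_\omega P'_\Omega(\omega)^2\le\lambda^2+2^{|\mathcal E|-\eta\sqrt n/2}.$$
By Cauchy–Schwarz, the expected $L_1$ distance between $P'_\Omega$ and $\lambda$ times the uniform law is at most $2^{|\mathcal E|/2-\eta\sqrt n/4}$. This bound remains $o(1)$ after summing over the polynomially many types and averaging over $z$.

So the good part of the law of $(K_1,\mathbf F,Z^n)$ is within $o(1)$ of a measure under which the key is uniform and independent of $(\mathbf F,Z^n)$. The remaining part contributes at most its own mass to the statistical distance. By (21), for large $n$,
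$$\mathbf{SD}\big((K_1,\mathbf F,Z^n),(U,\mathbf F,Z^n)\big)\le\delta.$$

Finally, we split $\delta$ as in [9, Propositions 1 and 2]. Maximal coupling gives a uniform $K'$, independent of $(\mathbf F,Z^n)$, with $\Pr\{K'\ne K_1\}\le\delta$. Using an independent coin, let $K=K'$ with probability $\epsilon/\delta$, and $K=K_1$ otherwise. Then $K$ satisfies Definition 1 with parameters $(\epsilon,\sigma)$. Since $\eta>0$ was arbitrary, the lemma follows. ∎
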